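# A Square-Root Law for Multi-class Linear Learning with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what becomes of the Winnow family's logarithmic mistake bounds when classes may tie. The target is a linear-max function of $n$ sub-experts, and the label is any class with the highest target vote. No margin is assumed. We count only the predictions whose target vote is at least $\delta$ below the best. We give a polynomial-time algorithm, Caucus, that makes $O(\sqrt n\,\ln(n/\delta)/\delta)$ such predictions, for any number of trials and classes. Earlier efficient bounds of this kind are linear in $n$. With unlimited computation, $O(\ln n\ln T/\delta^2)$ is possible over $T$ trials. We show that, under the planted clique assumption, no polynomial-time learner achieves a polylogarithmic bound, even with two classes, no noise and $\delta=1/2$. We also prove, without assumptions, that the exponents in the bound for Caucus are optimal for weight-vector learners and for statistical query learners.

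## 1 Introduction

Mesterharm's Committee [Mes00] extends Winnow [Lit89] to $k$ classes. Each of $n$ sub-experts predicts a distribution over the classes, and the target selects the class with the largest weighted vote. Committee makes at most $2\ln(n)/\delta^2$ mistakes if the correct class wins by $\delta$ on every trial. The appeal of this bound is the logarithm, which makes extra sub-experts almost free.

The margin condition excludes ties. It therefore excludes problems in which an instance has several correct classes, a case that [Mes00] explicitly sets aside. Such problems are common. A document may have several topics and a question may have several good answers, while the teacher supplies only one. A learner should not be charged for choosing a different correct class. We charge it only for a *$\delta$-mistake*, a prediction whose target vote is at least $\delta$ below the maximum.

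One might expect ties to be harmless, since they cost nothing and never contradict the target. With unlimited computation this is nearly true. For efficient learners it is false, and the governing quantity becomes $\sqrt n$. We prove the following.

- Caucus runs in polynomial time and makes $O(\sqrt n\ln(n/\delta)/\delta)$ $\delta$-mistakes on any sequence (Theorem 1). A variant tolerates arbitrary label noise (Theorem 2).
- Any learner that commits to a weight vector before each trial can be forced to make $\Omega(\sqrt n/\delta)$ of them (Theorem 3).
- Under the planted clique assumption, every polynomial-time learner can be forced to make $n^{1/4-a}$ of them within $\sqrt n$ trials, for any $a>0$ (Theorem 4). The optimal exponent of $T$ for efficient learners with polylogarithmic dependence on $n$ is therefore $1/2$.
- Statistical query learners cannot improve the exponents in $\sqrt n/\delta$ (Theorem 5).

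## 2 Previous work

Predicting a near-maximizer of an unknown linear function from observed maximizers is also called on-line inverse optimization, or contextual recommendation. The usual loss is the *total gap*, the sum of the amounts by which the predictions fall short. A total gap of $G$ allows at most $G/\delta$ $\delta$-mistakes. Guruganesh et al. [GLSW21] call such a count a robust mistake bound.

For weights in the simplex, Bärmann, Pokutta and Schneider [BPS17] use multiplicative updates to get total gap $O(\sqrt{T\ln n})$. Gollapudi et al. [GGK+21] use cutting planes to make the dependence on $T$ logarithmic. For Euclidean unit balls, Sakaue [Sak26a] obtains the optimal $O(\sqrt n)$, and Gupta et al. [GGL+26] attain it in polynomial time. Sakaue [Sak26b] treats suboptimal labels. The vector of sub-expert votes for a class can have Euclidean length $\sqrt n$, so the optimal Euclidean bound gives only $O(n)$ in our setting.

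Joshi et al. [JLB+25] study learning with several correct answers. They obtain a bound logarithmic in the size of a finite reward class by keeping a weight for each member. Dewasurendra [Dew26] extends this to continuous classes. Section 4.3 applies their method to sub-experts, and Theorem 4 shows that the resulting guarantee cannot be achieved efficiently.

Caucus cuts through approximate centroids, as in [BV04]. Centroids weighted by a regularizer were used for chasing convex bodies in [BKL+20]. Our use of planted cliques follows [BR13], and our statistical query argument follows the average correlation method of [FGR+17]. The tied examples in that argument are a discrete form of a negative spike [BB20]. Servedio [Ser00] separated efficient from inefficient attribute-efficient learning for classes built from one-way functions. Our targets are ordinary weighted votes.

## 3 Algorithm

We first describe the predictions, the target and the updates. The code and its analysis follow.

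### 3.1 Prediction scheme

There are $n\ge2$ sub-experts. Let $x^j\in[0,1]^n$ list the probabilities that they assign to class $j$. Before each trial Caucus holds a weight vector $\hat w$, and it predicts the first class $\lambda$ that maximizes $\hat w\cdot x^\lambda$. It then receives the label $\rho$. Put

$$g=x^\rho-x^\lambda .$$

Then $g\in[-1,1]^n$ and $\hat w\cdot g\le0$. These are the only properties of a trial that the updates use. The classes may therefore be given implicitly by a maximization routine.

### 3.2 Target function

Let $\Delta$ be the simplex of nonnegative weight vectors that sum to 1. A target $\mu\in\Delta$ gives class $j$ the vote $\zeta(j)=\mu\cdot x^j$. It is *consistent* if $\zeta(\rho)=\max_j\zeta(j)$ on every trial. The *gap* of a trial is $\max_j\zeta(j)-\zeta(\lambda)$. For a consistent target the gap equals $\mu\cdot g\ge0$.

The learner never sees the gap. When $\lambda\ne\rho$, it does not know whether it made a mistake.

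### 3.3 Updates

Caucus keeps a polytope $K\subseteq\Delta$ and a vector $\theta$, the sum of $g$ over the trials on which it has updated. Let $H(w)=-\sum_iw_i\ln w_i$ and $\eta=\sqrt n/4$. Define

$$f(w)=\mathbf 1[w\in K]\,\exp\big(nH(w)+\eta\,\theta\cdot w\big),\qquad Z=\int_\Delta f ,$$

where volume is normalized so that $\Delta$ has volume 1. Let $P$ be the distribution with density $f/Z$.

This distribution is closely related to Committee. With multiplier $\alpha=e^{\eta/n}$, Committee's update rule would give weights $c_i\propto\alpha^{\theta_i}$. On $K$, the function $f(w)$ is proportional to $\exp(-n\,\mathrm{KL}(w\|c))$. Thus $P$ favors the vectors in $K$ that are close to Committee's weights.

Let $\bar w$ be the mean of $P$, and let $\sigma(g)$ be the standard deviation of $w\cdot g$ under $P$. Caucus uses estimates $\hat w$ and $\hat\sigma$, obtained from the empirical mean and covariance of a sample. The estimates are *accurate* if, for every $g$,

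$$|(\hat w-\bar w)\cdot g|\le\sigma(g)/100\qquad\text{and}\qquad \sigma(g)/2\le\hat\sigma(g)\le2\sigma(g).$$

An update adds $g$ to $\theta$ and cuts $K$. The cut leaves a little slack, because exact ties could otherwise reduce the volume of $K$ to zero. Trials with very small $\hat\sigma(g)$ are skipped.

### 3.4 Caucus code

**Initialization**

Choose a tolerance $\tau\in(0,1]$ and set $\epsilon:=(\tau/(2000n^2))^2$.
Set $K:=\Delta$ and $\theta:=0$. Estimate $\hat w$ and $\hat\sigma$.

**Trials**

**Instance** $(x^1,\dots,x^k)$.

**Prediction** The first class $\lambda$ that maximizes $\hat w\cdot x^\lambda$.

**Update** Receive $\rho$ and set $g:=x^\rho-x^\lambda$. If $\hat\sigma(g)\ge200\epsilon$, then set

$$\theta:=\theta+g,\qquad K:=K\cap\{w: w\cdot g\ge-\epsilon\},$$

and estimate $\hat w$ and $\hat\sigma$ from a fresh sample.

### 3.5 Mistake bound

**Theorem 1** *Let $0<\gamma<1$. With probability at least $1-\gamma$, the following holds for every consistent target, even against an adversary who sees $\hat w$. Caucus updates at most $16n\ln(n/\epsilon)$ times, and the gaps that are at least $\tau$ sum to at most*

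$$8\sqrt n\,\ln(n/\epsilon)=O\big(\sqrt n\,\ln(n/\tau)\big).$$

*An update takes $\mathrm{poly}(n,\ln(1/\tau),1/\gamma)$ arithmetic operations. Any other trial takes $O(nk+n^2)$.*

Setting $\tau=\delta$ gives $O(\sqrt n\ln(n/\delta)/\delta)$ $\delta$-mistakes on an infinite sequence. Setting $\tau=1/T$ gives total gap $O(\sqrt n\ln(nT))$.

We use five standard facts. In the first three, $Y$ is a real random variable with a log-concave density, mean $m$ and standard deviation $\sigma$.

- **(F1)** $\Pr[Y<m]\ge1/e$ [LV07].
- **(F2)** The density of $Y$ is at most $1/\sigma$ [LV07].
- **(F3)** $\Pr[|Y-m|>R\sigma]\le e^{1-R}$ for $R>1$ [LV07].
- **(F4)** Marginals of log-concave functions are log-concave. A density on $\mathbb R$ that equals $e^{-ny^2/2}$ times a log-concave function has variance at most $1/n$ [BL76].
- **(F5)** Let an explicitly given polytope in the unit ball of $\mathbb R^d$ contain a ball of radius $r$. Let $V$ be an efficiently computable convex function whose values on the polytope span an interval of length $A$. The density proportional to $e^{-V}$ on the polytope can be sampled within total variation $\xi$ in time $\mathrm{poly}(d,A,\ln(1/r),1/\xi)$ [AK91, LV07].

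**Lemma 1** *Let $g\in[-1,1]^n$, let $Y=w\cdot g$ with $w\sim P$, and let $m=\mathbb EY$. Then $\sigma(g)^2\le1/n$, and $\ln\mathbb Ee^{sY}\le sm+s^2/(2n)$ for all real $s$.*

**Proof:** By Cauchy-Schwarz, the second derivative of $-H$ at $w\in\Delta$ in direction $h$ is

$$\sum_ih_i^2/w_i\ge\|h\|_1^2\ge(g\cdot h)^2.$$

So $f(w)$ is $e^{-n(w\cdot g)^2/2}$ times a log-concave function. The same is true of $f(w)e^{s\,w\cdot g}$ for every $s$. By (F4), $Y$ has variance at most $1/n$ under each of these tilted distributions. That variance is the second derivative of $\ln\mathbb Ee^{sY}$ in $s$. Integrating twice gives the result. $\square$

The next lemma is the central step. Adding $g$ to $\theta$ can increase $Z$, but the entropy term keeps this increase below the mass removed by the cut.

**Lemma 2** *If the estimates are accurate, an update multiplies $Z$ by at most $e^{-1/8}$.*

**Proof:** Use the notation of Lemma 1 and write $\sigma=\sigma(g)$. Since $\hat w\cdot g\le0$, we have $m\le\sigma/100$. Since the trial causes an update, $\sigma\ge100\epsilon$. Hence $-\epsilon\ge m-\sigma/50$, and (F1) and (F2) give

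$$\Pr[Y\ge-\epsilon]\le1-1/e+1/50<2/3 .$$

The update multiplies $Z$ by $\mathbb E\big[\mathbf 1[Y\ge-\epsilon]\,e^{\eta Y}\big]$. By Cauchy-Schwarz and Lemma 1, this is at most

$$\sqrt{2/3}\,\exp(\eta m+\eta^2/n)\le\sqrt{2/3}\,\exp(1/400+1/16)<e^{-1/8}.\qquad\square$$

**Proof of Theorem 1:** Suppose that all estimates so far have been accurate. Put $B=n\ln(n/\epsilon)$ and fix a consistent target $\mu$. Let $M$ be the number of updates so far, and let $U=\theta\cdot\mu\ge0$ be the sum of their gaps. Since $0\le H\le\ln n$, Lemma 2 gives $Z\le n^ne^{-M/8}$.

The set $\Delta_\mu=(1-\epsilon)\mu+\epsilon\Delta$ has volume $\epsilon^{n-1}$. On every trial, each $w\in\Delta_\mu$ satisfies

$$w\cdot g\ge(1-\epsilon)\,\mu\cdot g-\epsilon\ge-\epsilon .$$

Therefore $\Delta_\mu\subseteq K$. Since $\epsilon\le1/2$ and $\eta\epsilon\le1/16$, we also have $f\ge\exp(\eta U/2-M/16)$ on $\Delta_\mu$. It follows that

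$$1\ge P(\Delta_\mu)\ge\exp\big(\eta U/2+M/16-B\big).\tag{1}$$

This gives $M\le16B$ and $U\le2B/\eta=8\sqrt n\ln(n/\epsilon)$.

Next we show that a skipped trial has gap less than $\tau$. On such a trial $\sigma<400\epsilon$ and $m\le\sigma/100$. By (1), $P(\Delta_\mu)\ge e^{-B}$. By (F3), the event $Y>m+(B+2)\sigma$ has probability at most $e^{-B-1}$, and this also holds when $\sigma=0$. So some $w\in\Delta_\mu$ has $w\cdot g\le(B+3)\sigma$. Using $B\le2n^2/\sqrt\epsilon$, we get

$$\mu\cdot g\le(B+3)\sigma+2\epsilon\le800n^2\sqrt\epsilon+1202\epsilon<\tau .$$

It remains to produce accurate estimates. In coordinates where $P$ has identity covariance, (F3) bounds the fourth moment of each coordinate by a constant. By Chebyshev's inequality, $O(n^2B/\gamma)$ independent samples give accurate estimates except with probability $\gamma/(2(16B+1))$.

The polytope $K$ has at most $n+16B$ facets and contains a copy of $\Delta$ scaled by $\epsilon$. The range of $\ln f$ on $K$ is polynomial in $n$ and $B$. So (F5) supplies the samples in the stated time, with total variation error at most $\gamma/(2(16B+1))$ per estimate. A union bound over the first $\lfloor16B\rfloor+1$ estimates completes the proof. $\square$

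### 3.6 Noise

If no target is consistent, we replace the cut by a penalty. Fix the number of trials $T$. Let $\ell(y)=\min(y,2y)$, and take $\eta=c\sqrt n$ for a small absolute constant $c$. Start with $f=e^{nH}$ on $\Delta$. After every trial, multiply $f(w)$ by $e^{\eta\ell(w\cdot g)}$ and estimate $\hat w$ again.

**Theorem 2** *This variant runs in time $\mathrm{poly}(n,k,T,1/\gamma)$. With probability at least $1-\gamma$, its total gap for every $\mu\in\Delta$ is at most*

$$2\sum_{t=1}^T\Big(\max_j\zeta_t(j)-\zeta_t(\rho_t)\Big)+O\big(\sqrt n\ln(nT)\big).$$

**Proof:** Since $\ell$ is concave, Lemma 1 and the sampling argument still apply. Assume that all estimates are accurate. We claim that $\mathbb Ee^{\eta\ell(Y)}\le1$ on every trial.

This is clear if $\sigma=0$. Otherwise, since $\ell$ is increasing, we may shift $Y$ upward until $m=\sigma/100$. By (F1) and (F2), $\Pr[Y<-\sigma/10]\ge1/e-0.11>1/4$. Hence

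$$\mathbb E\ell(Y)\le\sigma/100-\sigma/40\le-\sigma/100 .$$

Lemma 1 gives $\eta\sigma\le c$. For $c\le1/4$, the inequality $e^z\le1+z+z^2e^{|z|}$ and (F3) give

$$\mathbb Ee^{\eta\ell(Y)}\le1-\eta\sigma/100+C(\eta\sigma)^2$$

with an absolute constant $C$. The claim follows when $c\le1/(100C)$.

Thus $Z\le n^n$ throughout. On $(1-1/T)\mu+\Delta/T$ we have $\ell(w\cdot g_t)\ge\ell(\mu\cdot g_t)-4/T$. Integrating $f$ over this set gives

$$\sum_t\ell(\mu\cdot g_t)\le4+n\ln(nT)/\eta .$$

Let $\xi_t=\max_j\zeta_t(j)-\zeta_t(\rho_t)$. The gap of trial $t$ is $\xi_t+\mu\cdot g_t$. Since $\mu\cdot g_t\ge-\xi_t$, the gap is at most $2\xi_t+\ell(\mu\cdot g_t)$. Summing over $t$ gives the bound. $\square$

## 4 Lower bounds

All our lower bounds use two classes and a consistent target. We describe a sub-expert by its *vote* $v_i=x_i^2-x_i^1\in[-1,1]$. We write the label as $y=+1$ for class 2 and $y=-1$ for class 1. A target is consistent if $y\,\mu\cdot v\ge0$, and predicting the other class has gap $y\,\mu\cdot v$. Sub-experts that always vote 0 can be added to increase $n$.

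### 4.1 Making ties

Let $T$ be a power of two, and let $h_1,\dots,h_T\in\{\pm1\}^T$ be the rows of a Hadamard matrix. We add $2T$ *spare* sub-experts that vote $(h_t,-h_t)$ on trial $t$. They let us turn approximate ties into exact ones.

**Lemma 3** *For every $z\in\mathbb R^T$ there are nonnegative weights on the spare sub-experts, with sum at most $\|z\|_2$, whose weighted vote on each trial $t$ is $z_t$. This remains true if any of the rows $h_t$ are negated.*

**Proof:** Put $\nu=\frac1T\sum_tz_th_t$. Orthogonality gives $\nu\cdot h_t=z_t$ and $\|\nu\|_1\le\sqrt T\|\nu\|_2=\|z\|_2$. Use the positive and negative parts of $\nu$ as the weights. $\square$

### 4.2 Weight-vector learners

A *weight-vector learner* announces a vector $w\in\mathbb R^n$ before each trial and predicts the first class with the highest vote under $w$. Committee and Caucus both have this form.

**Theorem 3** *Let $T\ge4$ be a power of two and let $n\ge3T$.*

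*(a) Every learner can be forced to have expected total gap at least $\sqrt T/2$ in $T$ trials.*

*(b) For $1/\sqrt T\le\delta\le1/2$, every weight-vector learner can be forced to make at least $\sqrt T/(3\delta)$ $\delta$-mistakes in $T$ trials.*

Taking $T>n/6$ shows that the bounds of Theorem 1 are tight up to the logarithmic factor.

**Proof:** For (a), use the spare sub-experts with independent uniform labels. Apply Lemma 3 with $z_t=y_t$ and normalize the weights. The resulting target has margin at least $1/\sqrt T$ on every trial, and each prediction is wrong with probability $1/2$.

For (b), add $L=\lceil2\delta\sqrt T\rceil\le3\delta\sqrt T$ sub-experts, called candidates. On trial $t$, let $l_t$ be a candidate with the least weight in $w$. Candidate $l$ votes $2\delta(\mathbf 1[l=l_t]-1/L)$, so the candidates' weighted vote is at most 0. Negate $h_t$ if necessary, so that the spare sub-experts' weighted vote is also at most 0. The learner predicts class 1, and we give the label 2.

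Some candidate $l^*$ equals $l_t$ on at least $T/L$ trials. Give it weight 1, and apply Lemma 3 with $z_t=2\delta/L$ for all $t$. Then $\|z\|_2\le1$, so the total weight is at most 2. The weighted vote on trial $t$ is $2\delta\,\mathbf 1[l_t=l^*]$. After normalization the target is consistent, and every trial with $l_t=l^*$ is a $\delta$-mistake. $\square$

### 4.3 Learners with unlimited time

For general learners, the remaining obstacle is computation. We show this by combining the rule of [JLB+25] with a sampled cover of the simplex. The thresholding is as in [Dew26].

**Proposition 1** *Let $q=\lceil64\ln(3T)/\delta^2\rceil$. A deterministic learner that runs in time $n^{O(q)}k$ per trial makes at most $q\log_2n$ $\delta$-mistakes in $T$ trials with a consistent target.*

**Proof:** A *panel* is a sequence of $q$ sub-experts. Its vote $\hat\zeta$ is their average prediction. It *accepts* each class whose vote is within $\delta/2$ of its highest vote.

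Give each of the $n^q$ panels weight 1, and predict the class $\lambda$ accepted by the most weight. After seeing $\rho$, delete the panels that reject $\rho$. Double the weight of each remaining panel that rejects $\lambda$. By the choice of $\lambda$, the weight added is at most the weight deleted. So the total weight never exceeds $n^q$.

Now draw the members of a panel independently from $\mu$. Each sub-expert predicts a distribution, so $\mathbb E\|\hat\zeta-\zeta\|_2\le q^{-1/2}<\delta/8$. By McDiarmid's inequality, $\|\hat\zeta-\zeta\|_2\ge\delta/4$ has probability at most $e^{-q\delta^2/64}<1/T$.

Some panel therefore has error below $\delta/4$ for every class on every trial. This panel is never deleted, and its weight doubles on each $\delta$-mistake. $\square$

### 4.4 Polynomial-time learners

We use the standard planted clique assumption [Jer92, BR13].

**Assumption** *For every $b>0$, no randomized polynomial-time algorithm distinguishes, with error probability tending to zero, the random graph $G(N,1/2)$ from the same graph with a clique planted on a random set of $\lceil N^{1/2-b}\rceil$ vertices.*

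**Theorem 4** *Under this assumption, the following holds for every $0<a<1/4$. No randomized polynomial-time learner guarantees, for all large $n$, at most $n^{1/4-a}$ expected $\tfrac12$-mistakes on every two-class sequence of at most $\sqrt n$ trials that has a consistent target.*

Proposition 1 gives $O(\ln^2n)$ on the same sequences. The theorem also excludes every efficient bound of the form $T^{1/2-a}\,\mathrm{polylog}\,n$.

**Proof:** Suppose that such a learner exists. We stop it at its time bound, so that it can be run on any input. Put $b=a/4$ and $\kappa=\lceil N^{1/2-b}\rceil$. Given a graph on $N$ vertices, set $n=N^2$ and $L=\lceil16\ln N\rceil$. Let $T$ be a power of two with $N^{1-3b}/2\le T\le N^{1-3b}$.

Reserve $T$ vertices, called *rows*. From the other vertices take $2L$ disjoint blocks $V_1,V_1',\dots,V_L,V_L'$, each of size $\lfloor N/(4L)\rfloor$. Let $e_{ti}=1$ if row $t$ is adjacent to vertex $i$, and let $e_{ti}=-1$ otherwise.

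*The test.* Run the learner $L$ times with independent coins. Run $l$ has one trial for each row $t$, with a fresh uniform label $y_t$. It has a sub-expert for each pair $(i,j)\in V_l\times V_l'$, which votes

$$y_t\,e_{ti}\,e_{tj}.$$

It also has the $2T$ spare sub-experts, and it is padded to $n$ sub-experts. Report a clique if, for some row, the prediction equals the label in at least $3L/4$ of the runs.

*No clique.* In run $l$, the instance for row $t$ is a function of $(y_te_{ti})_{i\in V_l}$ and $(e_{tj})_{j\in V_l'}$. This pair of vectors is uniform whatever the value of $y_t$. So $y_t$ is independent of the instance together with all earlier trials, and the prediction equals $y_t$ with probability $1/2$.

Different runs use disjoint sets of edges and are independent. By Hoeffding's inequality, the test reports a clique with probability at most $Te^{-L/8}\le1/N$.

*A planted clique.* By the tail bound for the hypergeometric distribution, two things hold with probability $1-o(1)$. The number $R$ of rows in the clique is at least $N^{1/2-a}/4$. Every block has at least $s=\kappa/(10L)$ clique vertices. Fix such a clique.

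In run $l$, call a pair $(i,j)$ *relevant* if both of its vertices are in the clique. Let $r_{lt}$ be the average of $e_{ti}e_{tj}$ over the relevant pairs. If row $t$ is in the clique, then $r_{lt}=1$. Otherwise $r_{lt}$ is a product of two independent averages, each of at least $s$ independent signs, so $\mathbb Er_{lt}^2\le s^{-2}$. Summing over all runs and all rows outside the clique gives

$$\mathbb E\sum r_{lt}^2\le LT/s^2\le100L^3N^{-b}=o(1).$$

With probability $1-o(1)$ the sum is at most 1. Assume that it is.

In run $l$, spread weight 1 evenly over the relevant pairs. Apply Lemma 3 with $z_t=-y_tr_{lt}$ for rows outside the clique and $z_t=0$ for rows in it. The total weight is at most 2. After normalization we have a target that ties exactly on each row outside the clique and favors $y_t$ by at least $1/2$ on each row in it.

So the learner's guarantee applies to every run, and each wrong prediction on a clique row is a $\tfrac12$-mistake. The expected number of these over all runs is at most $LN^{1/2-2a}=o(LR)$. With probability $1-o(1)$ there are fewer than $LR/4$. Then some clique row is predicted correctly in more than $3L/4$ runs, and the test reports a clique. This contradicts the assumption. $\square$

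### 4.5 Statistical query learners

We now obtain the full exponent $1/2$ for statistical query learners, with no restriction on their predictors. Such a learner accesses a distribution of labeled instances through the oracle $\mathrm{VSTAT}(T)$ of [FGR+17], which models estimates made from $T$ examples. Given a $[0,1]$-valued function with mean $p$, the oracle may return any number within $\max\{1/T,\sqrt{p(1-p)/T}\}$ of $p$.

Suppose an on-line learner makes $M$ expected $\delta$-mistakes on $T$ independent examples. Stopping it at a random trial gives a predictor whose probability of a $\delta$-mistake is $M/T$. We state the lower bound in this form.

**Theorem 5** *Fix $0<a<1/6$ and let $T=n^{1-3a}$. Let $s$ be the largest even integer that is at most $n^{1/2-a}$, and let $\delta=d/s$ for an even $d$ with $2\le d\le s$. For large $n$, consider any learner that makes $n^{o(\log n)}$ queries to $\mathrm{VSTAT}(T)$. There are a distribution with a consistent target and a valid oracle for which its predictor makes a $\delta$-mistake with expected probability at least*

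$$\frac1T\cdot\frac{n^{1/2-2a}}{3\delta}.$$

**Proof:** For a set $S$ of $s$ sub-experts, define a distribution $P_S$ on $u\in\{\pm1\}^n$ as follows. Coordinates outside $S$ are independent and uniform. With probability $1/d$ the draw is *decisive*, and $d$ random coordinates of $S$ are set to $+1$. In either case, the coordinates of $S$ not yet set are matched at random. Each matched pair receives $(+1,-1)$ or $(-1,+1)$, independently and with equal probability.

An example has a uniform label $y$ and votes $yu$. The uniform target on $S$ favors $y$ by $\delta$ on decisive examples and ties on the rest. Let $P_0$ be the uniform distribution on $\{\pm1\}^n$. Inner products below are taken under $P_0$.

*Correlations.* Let $F_S$ be the density of $P_S$ with respect to $P_0$. For a nonempty set $A$, the Fourier coefficient $\mathbb E_{P_S}\prod_{i\in A}u_i$ vanishes unless $A\subseteq S$.

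If $A\subseteq S$, fix $i\in A$. Given the matching, the expectation is zero unless $i$ is unmatched or is matched within $A$. These events have probability $1/s$ and at most $|A|/s$. So the coefficient has absolute value at most $(1+|A|)/s\le2^{|A|}/s$. With $J=|S\cap S'|$, this gives

$$|\langle F_S-1,F_{S'}-1\rangle|\le5^J/s^2.\tag{2}$$

For independent uniform $S$ and $S'$ we have $\mathbb E\binom Ji\le(s^2/n)^i/i!$. Hence

$$\mathbb E\,x^J\le\exp\big((x-1)s^2/n\big)\qquad\text{for }x\ge1.\tag{3}$$

*One query.* Averaging a query over $y$ gives a $[0,1]$-valued function $\phi(u)$. Let $p$ be its mean under $P_0$, and let $p_S$ be its mean under $P_S$. Suppose that $p$ is not a valid answer for $S$. Then $0<p<1$, and

$$p(1-p)\le p_S(1-p_S)+|p_S-p|\le2T(p_S-p)^2 .$$

Let $\mathcal B$ consist of the sets $S$ for which $p$ is invalid and $p_S>p$. The sets with $p_S<p$ are handled in the same way. Suppose that $\mathcal B$ contains a fraction $\beta>0$ of all sets.

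We have $p_S-p=\langle\phi-p,F_S-1\rangle$ and $\|\phi-p\|^2\le p(1-p)$. Average over $\mathcal B$, and apply Cauchy-Schwarz and (2), to get

$$\frac1{2T}\le\Big\|\mathop{\mathbb E}_{S\in\mathcal B}(F_S-1)\Big\|^2\le\frac1{s^2}\mathop{\mathbb E}_{S,S'\in\mathcal B}5^J .$$

Choose $q$ so that $5^q=n/s^2$. Then $q=\Omega(\log n)$. By Jensen's inequality and (3),

$$\mathop{\mathbb E}_{S,S'\in\mathcal B}5^J\le\big(\beta^{-2}\,\mathbb E\,5^{qJ}\big)^{1/q}\le(e/\beta^2)^{1/q}.$$

Since $2T/s^2=O(n^{-a})$, we conclude that $\beta^2\le e(2T/s^2)^q=n^{-\Omega(\log n)}$.

*The predictor.* Let the oracle return the mean under $P_0$ whenever that answer is valid, and the true mean otherwise. Fix the learner's coins, and let $h$ be its output when every answer is the mean under $P_0$. By a union bound over its queries, the learner outputs $h$ for all but an $o(1)$ fraction of the sets $S$.

Under $P_0$ the label is independent of the votes, so $h$ errs with probability $1/2$. Let $Q_S$ be the density of a decisive draw. Its Fourier coefficients are at most 1 in absolute value and vanish unless $A\subseteq S$. By (3),

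$$\|\mathbb E_SQ_S-1\|^2\le\mathbb E\,2^J-1=o(1).$$

So, on average over $S$, the predictor $h$ errs on a fraction $1/2-o(1)$ of the decisive examples.

Now average over the coins. For some $S$, the expected probability of a $\delta$-mistake is at least $1/(3d)$. Finally, $T/d=T/(\delta s)\ge n^{1/2-2a}/\delta$. $\square$

## 5 Conclusion

Committee's requirement of a margin on every trial is a computational matter. An unrestricted learner can drop it at the price of a factor $\ln T$. Under the planted clique assumption, an efficient learner cannot drop it and keep a polylogarithmic bound. Caucus lowers the efficient bound from about $n/\delta$ to about $\sqrt n/\delta$, and it remains independent of the number of classes.

Two questions remain. First, the exponent $1/2$ of $n$ is proved optimal for $\delta$-mistakes only among weight-vector and statistical query learners. Against all polynomial-time learners our bound is tight in $T$, but it reaches only the exponent $1/4$ in $n$. Second, our hard targets have polynomially many relevant sub-experts. We do not know whether ties are equally costly when only a few sub-experts are relevant.
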